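# The Penalty of Ablated Data Augmentation Transfers from Linear Models to Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean ablation, input dropout and noise injection each impose an explicit quadratic penalty on linear regression. Liu, Najmi and Sundararajan computed these penalties for ablation and gave experimental evidence that they are relevant to deep networks. We prove a transfer principle. Suppose that an augmentation $B$ penalizes linear models no more than an augmentation $A$ does. Then any computation that reads slightly jittered $A$-augmented data through well-spread linear measurements can be reproduced, in total variation and at every input, from $B$-augmented data. The measurements may be adaptive. With $d$ features there may be $d/\mathrm{polylog}(d)$ of them, whereas Gaussian approximation can fail beyond $\sqrt d$. This range is optimal up to the power of the logarithm.

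The principle applies to networks of any depth, to any bounded loss, and to whole training runs. For Gaussian features it shows that the penalized regression coefficients of Liu et al. form an asymptotically optimal first layer, even when the labels are nonlinear in the features.

## 1 Motivation and Related Work

Ablated data augmentation trains a model on inputs from which random parts have been deleted or overwritten. Examples are input dropout [2], random erasing [3] and switchout [4]. Liu, Najmi and Sundararajan [1] asked what penalty these techniques impose, and how the techniques differ. For linear regression they showed that mean ablation gives a *Contribution Covariance Penalty* and that inverted dropout gives a *Modified L2 Penalty*. For deep networks they offered experiments, and they closed by calling for ways to carry linear theory over to nonlinear models.

There is an evident obstacle. Linear regression sees only two moments of the augmentation. A network can see much more: an ablated input reveals which entries are exact, and a sufficiently wide network can exploit this [5]. *When does the penalty on linear models determine what a deep network can do with the augmented data?*

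Detailed analyses exist for linear and random feature models [6, 7, 8], and for cutout in a specific data model [9]. For more general models, penalties have been derived by Taylor expansion [10, 11, 12], which is an approximation when the ablation rate is constant.

The closest line of work replaces the augmentation by Gaussian noise with the same two moments. Fast dropout [13] does this with the central limit theorem. Huang, Orbanz and Austern [14] justify such a replacement for estimators with three controlled derivatives. Han [15] proves universality for first order methods with regular updates over a polylogarithmic number of steps. Without smoothness, this approach meets a barrier. For a normalized sum of $d$ i.i.d. isotropic vectors of length $O(\sqrt k)$ in $\mathbb R^k$, the Wasserstein error of Gaussian approximation can be of order $k/\sqrt d$ [16]. Example 1 shows that a network whose first layer has width $k\gg\sqrt d$ can indeed tell ablation from Gaussian noise.

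We pass this barrier by comparing augmentations in the sense of Blackwell [17] and Le Cam [18]. We do not ask that the two first-layer distributions be close. We ask that one can be converted into the other without knowledge of the clean input.

Several ingredients are borrowed. Replacing one feature at a time is Lindeberg's method. Constructing a signed kernel and taking its positive part follows Lou, Bresler and Pananjady [19, 20], whose entrywise reductions gain accuracy by enlarging the noise. Splitting off a rare mixture component is in the spirit of Nummelin [21], and sampling by leverage is familiar from [22]. The step that drives our result is to borrow the extra noise from the jitter, for one feature at a time, and then return it. We carry this out when the noise depends on the unknown input and the measurements are adaptive.

### 1.1 Our Results

- We prove (Theorem 1) that an ordering of linear penalties implies an ordering of the information available through adaptive linear measurements. No distribution on the data is assumed, and nothing is assumed about how the measurements are processed.

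- We deduce (Theorem 2) that the loss of a network of width $k$ under $A$ is matched under $B$ by a network of width $k\,\mathrm{polylog}(d)$. At most $k\,\mathrm{polylog}(d)$ heavily weighted features keep their original augmentation. For weakly dependent features it suffices to compare the data-averaged penalties of [1].

- We show (Theorem 3) that entire training trajectories transfer, provided the weights and backpropagated signals stay spread out.

- For Gaussian features, we show (Theorem 4) that the closed-form regression solutions of [1] are asymptotically optimal first layers among all networks of width up to $d/\mathrm{polylog}(d)$.

- We show (Section 4) that transfer fails at width of order $d/\log d$, and that it fails without jitter.

## 2 Effect of Ablated Data Augmentation on Linear Measurements

An input is $x=(x_1,\dots,x_d)$ with $x_j\in\mathbb R^m$. Scalar features have $m=1$; a larger fixed $m$ allows small patches or embeddings to be ablated as units. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $g$ for a standard Gaussian vector. Constants $c,C,C_1,\dots$ depend only on $m$ and on the constant $K\ge1$ below.

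### 2.1 Regular Augmentations

We consider augmentations $A(x)_j=\alpha_jx_j+\gamma_j$. The pairs $(\alpha_j,\gamma_j)\in\mathbb R\times\mathbb R^m$ are independent of each other and of the data. We call $A$ **regular** if $E\alpha_j=1$, $E\gamma_j=0$, and for all integers $r\ge1$,

$$E|\alpha_j|^r\le(K\sqrt r)^r,\qquad E\big[|\gamma_j|^r\mid\alpha_j\big]\le(K\sqrt r)^r,\qquad E|\alpha_j|^r\le K\,E\alpha_j^r.$$

Let $\lambda\in(0,1)$ be the ablation rate, $p=1-\lambda$, $\xi_j\sim\mathrm{Bernoulli}(p)$, and let $\mu_j$ be the feature mean. The following augmentations are regular when their parameters are bounded.

| Augmentation | $A(x)_j$ | Variance given $x$, for $m=1$ |
|---|---|---|
| Mean ablation | $\mu_j+\xi_j(x_j-\mu_j)/p$ | $\frac\lambda p(x_j-\mu_j)^2$ |
| Inverted dropout | $\xi_jx_j/p$ | $\frac\lambda p x_j^2$ |
| Replacement by an independent subgaussian $x'_j$ of mean $\mu_j$ | $\mu_j+(\xi_jx_j+(1-\xi_j)x_j'-\mu_j)/p$ | $\frac\lambda p(x_j-\mu_j)^2+\frac{\lambda}{p^2}\mathrm{Var}\,x'_j$ |
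| Gaussian dropout | $(1+\sqrt{\lambda/p}\,g_j)x_j$ | $\frac\lambda p x_j^2$ |
| Additive noise | $x_j+\mathcal N(0,N_j)$ | $N_j$ |

The first and third rows have been rescaled to be unbiased; a first layer can absorb this rescaling. The last regularity condition is automatic when $\alpha_j\ge0$. For Gaussian dropout and odd $r$, the ratio $E\alpha^r/E|\alpha|^r$ is the mean of $\tanh(p|\alpha|/\lambda)$ under the law tilted by $|\alpha|^r$. It therefore increases with $r$, and is at least $1/E|\alpha|$.

### 2.2 The Linear Penalty

Let $V_A(x)$ be the block diagonal covariance of $A(x)$ given $x$. For a linear model $\beta$ and a label $y$,

$$E\big(y-\beta^TA(x)\big)^2=(y-\beta^Tx)^2+\beta^TV_A(x)\beta .$$

We call the last term the **linear penalty** at $x$.

Averaging over the data gives the penalties of [1]. For inverted dropout the average is $\frac\lambda p\sum_j(\mathrm{Var}\,x_j+\mu_j^2)\beta_j^2$, the Modified L2 Penalty. For mean ablation on centered data, put $\beta=p\beta'$ to undo the rescaling. Up to an additive constant, the objective is then $p$ times

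$$E(y-\beta'^Tx)^2-\lambda\sum_{i\ne j}\mathrm{Cov}(\beta'_ix_i,\beta'_jx_j),$$

which is least squares with the Contribution Covariance Penalty.

### 2.3 Readers

A **reader** makes $k\le md$ queries $w_1,\dots,w_k\in\mathbb R^{md}$ and receives the answers

$$Y_n=\langle w_n,A(x)\rangle+\sigma g_n .$$

Each query is a measurable function of the earlier answers. Randomized readers are handled by conditioning on their coins. Let $W=W(Y)$ be the matrix with rows $w_n$, and let $W_j$ be its $k\times m$ block for feature $j$.

The main example is a computation that takes exact linear measurements of the **jittered** input $A(x)+\sigma g$. Orthonormalize its queries as they arrive, skip redundant ones, and pad with zero queries. The jitter then contributes a fresh $\mathcal N(0,\sigma^2)$ variable to each nonzero query, so we obtain a reader with $\|W\|\le1$. The number $\|W_j\|^2$ is the **leverage** of feature $j$ in the span of the queries. The leverages sum to at most $k$.

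Fix two augmentations $A,B$ and numbers $\tau_j>0$. We call $W$ **admissible at $x$** if

$$\|W\|\le1,\qquad \|W_j\|^2\le\tau_j\ \text{ for all }j,\qquad W\big(V_A(x)-V_B(x)\big)W^T\succeq-\tfrac14\sigma^2I. \tag{1}$$

The last condition compares the two linear penalties on the span of the queries, with a little slack.

### 2.4 Formal Results

**Theorem 1 (Transfer Principle).** *Let $A,B$ be regular, let $\sigma,\varepsilon\in(0,1]$, and let*

$$Q\ge C\sigma^{-6}\log^7\frac{2d}{\sigma\varepsilon}.$$

*Suppose that $A$ and $B$ act in the same way on every feature with $\tau_j>1/Q$. There is a randomized procedure, the **adapter**, that receives $z=B(x)$ but not $x$, answers queries, and has the following properties.*

1. *Independently of $z$, it draws a set $D$ containing each feature $j$ independently with probability at most $Q\tau_j$. Its answer to $w_n$ is $\langle w_n,z\rangle$ plus a correction computed from $z_D$, the queries so far, and its own coins.*

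2. *For every reader and every $x$ with $\max_j|x_j|\le1$, the true answers $Y$ and the adapter's answers $Y'$ satisfy*

$$d_{\rm TV}(Y,Y')\le\varepsilon+\Pr\big(W(Y)\text{ is not admissible at }x\big).$$

The proof uses a statement about a single feature, proved in Appendix B. It converts $B$ into $A$ in the presence of Gaussian noise of large variance $T$. The conversion changes the covariance of that noise by a random matrix $s$, which is usually zero. Write $A(t),B(t)$ for the augmentations of one feature with value $t$, and put $e(t)=\mathrm{Cov}\,A(t)-\mathrm{Cov}\,B(t)$.

**Lemma 1 (One Feature).** *Let $0<\kappa\le c$, let $\ell\ge\max\{3,\log(1/\kappa)\}$ be an integer, put $P=C_3\ell^6/\kappa^2$, and let $T\ge2P$. There is a randomized map $z\mapsto(\zeta,s)$, with $\zeta\in\mathbb R^m$ and $s$ symmetric with $\|s\|\le T$, such that the following hold for every $|t|\le1$. Here $z=B(t)$ and $u\sim\mathcal N(\zeta,TI+s)$.*

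*(i) On an event independent of $z$, of probability at least $1-2P/T$, the map returns $(z,0)$.*

*(ii) The variable $u$ has a density, and $d_{\rm TV}\big(u,\,A(t)+\sqrt Tg\big)\le Ce^{-\ell}$.*

*(iii) There is a set $\mathcal U$ with $\Pr(A(t)+\sqrt Tg\notin\mathcal U)\le Ce^{-\ell}$ such that, for $u\in\mathcal U$,*

$$\big\|E[s\mid u]-e(t)\big\|\le C\kappa,\qquad E\big[\|s\|^2\mid u\big]\le C\kappa T .$$

*Proof of Theorem 1.* Put

$$\kappa=c_0\sigma^2,\qquad \ell=\Big\lceil C_0\log\frac{2d}{\sigma\varepsilon}\Big\rceil,\qquad b=\frac{\sigma^2}{40\ell},\qquad T_j=\frac b{\tau_j},$$

where $c_0$ is chosen small and then $C_0$ large. The assumption on $Q$ gives $Q\ge2P/b$. Call $j$ *light* if $\tau_j\le1/Q$. Light features satisfy $T_j\ge2P$.

**The adapter.** For each light $j$, apply Lemma 1 to $z_j$ with $T=T_j$ to get $(\zeta_j,s_j)$. For the other features set $(\zeta_j,s_j)=(z_j,0)$. Let $S$ be block diagonal with blocks $s_j$. It need not be positive semidefinite.

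Let $W^{(n)}$ consist of the first $n$ queries. If $\sigma^2I+W^{(n)}SW^{(n)T}$ is positive definite, consider a centered Gaussian vector with this covariance. Draw $\chi_n$ from the law of its last coordinate given that the earlier coordinates are $\chi_1,\dots,\chi_{n-1}$, and answer $\langle w_n,\zeta\rangle+\chi_n$. Otherwise give up, and answer $\langle w_n,z\rangle$ from then on. Property 1 follows from Lemma 1(i), since $2P/T_j\le Q\tau_j$.

Let $\varphi_\Gamma$ be the $\mathcal N(0,\Gamma)$ density, with the convention $\varphi_\Gamma=0$ unless $\Gamma\succ0$. Multiplying conditional densities shows that, given $(\zeta,S)$, the runs that never give up have density

$$\psi_{\zeta,S}(Y)=\varphi_{\sigma^2I+WSW^T}(Y-W\zeta),\qquad W=W(Y).$$

In particular $\int\psi_{\zeta,S}\le1$ for every $(\zeta,S)$. The true answers have density $E\psi_{A(x),0}$.

Write $\psi^{j,u}_{\zeta,S}$ for $\psi_{\zeta,S}$ with $(\zeta_j,s_j)$ replaced by $(u,-T_jI)$. For fixed $Y$ the matrix $W$ is fixed, so Gaussian convolution gives

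$$\int\psi^{j,u}_{\zeta,S}(Y)\;\mathcal N(\zeta_j,T_jI+s_j)(du)=\psi_{\zeta,S}(Y) \tag{2}$$

whenever the covariance in $\psi^{j,u}_{\zeta,S}(Y)$ is positive definite. Otherwise the left side is zero.

**A coupling.** Fix $x$ and an order of the light features. Draw $(A(x),Y)$ from the true experiment, and start with $\zeta=A(x)$ and $S=0$. We keep $Y$ fixed and update the light features in order. The update of feature $j$ has four steps.

1. Fail if $W$ is not admissible, or if $\Gamma=\sigma^2I+WSW^T$ does not satisfy $\Gamma\succeq\sigma^2I/4$.
2. Draw $u$ with density proportional to $\psi^{j,u}_{\zeta,S}(Y)\,\varphi_{T_jI}(u-\zeta_j)$.
3. Let $\nu$ be the density of $A(x)_j+\sqrt{T_j}g$, and let $\nu'$ be the density of the variable $u$ of Lemma 1 at $t=x_j$. Continue with probability $\mathbf 1[u\in\mathcal U]\min\{1,\nu'(u)/\nu(u)\}$, and otherwise fail.
4. Replace $(\zeta_j,s_j)$ by a fresh draw from the conditional law of $(\zeta,s)$ given $u$ in Lemma 1.

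Let $\pi_n$ be the product law under which the first $n$ light features have the adapter's law and every other feature has the law of $(A(x)_j,0)$. We claim that after $n$ updates the law of $(\zeta,S,Y)$, restricted to no failure, is at most

$$\pi_n(d\zeta,dS)\,\psi_{\zeta,S}(Y)\,dY. \tag{3}$$

This holds for $n=0$. Suppose it holds just before feature $j$ is updated. If step 1 is passed, then $\Gamma-T_jW_jW_j^T\succeq(\sigma^2/4-b)I\succ0$. By (2), the normalizing constant in step 2 is $\psi_{\zeta,S}(Y)$. Integrating out the old $\zeta_j$, the law of the other features together with $(u,Y)$ is at most

$$\pi_n(d\zeta_{-j},dS_{-j})\;\nu(u)\,du\;\psi^{j,u}_{\zeta,S}(Y)\,dY.$$

Since $\int\psi^{j,u}_{\zeta,S}\le1$, Lemma 1 shows that step 3 fails with probability at most $Ce^{-\ell}$. After step 3 the same bound holds with $\nu'$ in place of $\nu$. Step 4 turns the factor $\nu'(u)\,du$ into the adapter's law of $(\zeta_j,s_j)$ times $\mathcal N(\zeta_j,T_jI+s_j)(du)$. Integrating out $u$ with (2) gives (3) for $n+1$.

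After the last update, $\pi_n$ is the adapter's law of $(\zeta,S)$. So the law of $Y$ restricted to no failure lies below both the law of $Y$ and the law of $Y'$. Therefore

$$d_{\rm TV}(Y,Y')\le\Pr(\text{failure}). \tag{4}$$

**The jitter is not exhausted.** Inequality (4) holds for every order, so we may average over orders. Order the light features by independent uniform labels $\omega_j\in[0,1]$, and condition on a $Y$ for which $W$ is admissible. Let $e_j$ be the $j$th block of $V_A(x)-V_B(x)$, and let $\bar s_j$ be the conditional mean of the draw in step 4. At any time,

$$\Gamma=\sigma^2I+\sum W_je_jW_j^T+\sum W_j(\bar s_j-e_j)W_j^T+\sum W_j(s_j-\bar s_j)W_j^T,$$

where the sums run over the features updated so far. We bound the three sums using $\sum_jW_jW_j^T\preceq I$ and the matrix Freedman inequality (Appendix C).

For the first sum, consider the time at which feature $i$ is reached, and condition on $\omega_i$. The sum is $\sum_{j\ne i}\mathbf 1[\omega_j<\omega_i]W_je_jW_j^T$. By (1), and because $e_j=0$ for features that are not light, its mean is at least $-(\sigma^2/4+C/Q)I$. Its terms are independent and have norm at most $C/Q$, and its matrix variance has norm at most $C/Q$. So it is at least $-\frac38\sigma^2I$ except with probability $ke^{-c\sigma^4Q}\le ke^{-\ell}$. We take a union bound over $i$.

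The second sum is at least $-C\kappa I\succeq-\frac18\sigma^2I$, by Lemma 1(iii).

The third sum is a martingale, stopped at the first failure. Its increments have norm at most $2T_j\tau_j=2b$. By Lemma 1(iii), its predictable variation is at most

$$\sum_jC\kappa T_j\tau_j\,W_jW_j^T\preceq\sigma^2b\,I.$$

So it stays above $-\frac14\sigma^2I$ except with probability $k\exp(-\sigma^2/(40b))=ke^{-\ell}$.

Outside these events $\Gamma\succeq\sigma^2I/4$ throughout, and step 1 never fails. The probability of failing with $W$ admissible is thus at most $(Cd+dk+k)e^{-\ell}\le\varepsilon$. With (4), this proves the theorem. ∎

**Remark 1 (Interpreting the Transfer Principle).**

- If the leverages are of order $k/d$ and $\sigma\ge1/\mathrm{polylog}(d)$, all features are light up to $k=d/\mathrm{polylog}(d)$. The error $\varepsilon$ can be any inverse power of $d$.
- The adapter does not depend on the input, the labels or the reader.
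- The law of ablation noise depends on $x$, so its variance and higher moments carry information about the input. The adapter reproduces this information from the features in $D$.
- Neither augmentation has to be Gaussian. When the linear penalties agree, the theorem applies in both directions.

## 3 Consequences for Neural Networks

A **network of width $k$** is a function $f(z)=h(Wz)$, where $W$ has $k$ rows and $h$ is measurable. Only the first layer is constrained. The depth, the activations and the later widths are arbitrary. For a loss with values in $[0,1]$ and a distribution of $(x,y)$, put

$$L_A^\sigma(f)=E\,\mathrm{loss}\big(f(A(x)+\sigma g),y\big).$$

### 3.1 From Measurements to Losses

**Theorem 2 (Ordered Penalties Give Ordered Losses).** *Let $A,B$ be regular, $\sigma\in(0,1]$, and $Q=C\sigma^{-6}\log^{10}(2d/\sigma)$. Assume one of the following.*

*(a) Almost surely $\max_j|x_j|\le1$ and $V_A(x)\succeq V_B(x)$. Put $\delta=1/d$.*

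*(b) The input is $x=\Phi(g)$ for a $K$-Lipschitz map $\Phi$, with $\max_j|Ex_j|\le K$, and $EV_A(x)\succeq EV_B(x)$. Put $\delta=1/\log(2d)$.*

*Let $f$ be a network of width $k$, and let $H$ be the set of features with leverage above $1/Q$ in its first layer, so that $|H|\le Qk$. Let $B^H$ act as $A$ on $H$ and as $B$ elsewhere. Then some network $f'$ of width at most $3mQk$ satisfies*

$$L^0_{B^H}(f')\le L_A^\sigma(f)+\delta .$$

*Proof.* We may take the rows of $W$ orthonormal and discard features with $W_j=0$.

In case (a), apply Theorem 1 to $A$ and $B^H$, with $\tau_j=\|W_j\|^2$ and $\varepsilon=1/(4d)$. Feed the adapter's answers to $h$. By the Chernoff bound, $|D|\le2Qk$ except with probability $e^{-Qk/3}\le1/(4d)$; on that exceptional event use no correction. The result is a random network whose first layer computes $Wz$ and at most $2mQk$ coordinates of $z$. Its expected loss is at most $L_A^\sigma(f)+1/(2d)$. Fix the adapter's coins so that the loss is at most this expectation.

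In case (b), Gaussian concentration gives $\max_j|x_j|\le R=C\sqrt{\log(2d)}$ except with probability $1/(4d)$. Divide $x$, the $\gamma_j$ and $\sigma$ by $R$. This preserves regularity and condition (1), and our $Q$ is large enough for jitter $\sigma/R$. The argument above applies once we bound the probability that (1) fails.

In the original scale, let $F(x)=\sum_{j\notin H}W_je_j(x_j)W_j^T$, so that $EF\succeq0$. Each $e_j$ is a quadratic polynomial with bounded coefficients. Summing over the scalar coordinates $a$ of $x$ gives

$$\Big\|\sum_a(\partial_aF)^2\Big\|\le C\big(1+\max_j|x_j|\big)^2/Q.$$

Inequality (9) of Appendix C yields $E\|F-EF\|\le C\log(2d)/\sqrt Q$. By Markov's inequality, $F\succeq-\sigma^2I/4$ except with probability $1/(4\log 2d)$. The four errors sum to at most $\delta$. ∎

Case (a) includes every finite training set of bounded features. It compares inverted dropout with Gaussian dropout in both directions, and for $\pm1$ features Gaussian dropout is just additive noise. Case (b) compares every regular augmentation, in both directions, with additive Gaussian noise having the same average penalty. To have jitter on both sides of the inequality, first add the same Gaussian noise to $A$ and to $B$.

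### 3.2 From One Pass to a Training Run

Let $X$ hold $n$ examples, possibly repeated, with all features of norm at most 1. Augment and jitter the examples independently, and divide them into batches. Each batch may be used any number of times.

A first order method such as SGD or Adam touches a batch $Z$ in only two ways. The forward pass computes $Z\Theta^T$, where $\Theta$ is the current first layer. The backward pass computes $\Delta^TZ$, where $\Delta$ holds the derivatives of the loss with respect to the first-layer preactivations.

For each batch, consider the steps that use it. Let $\mathcal W$ be the span of the rows of their matrices $\Theta$, and let $\mathcal D$ be the span of the columns of their matrices $\Delta$. Call the run **$\tau$-spread** if, for every batch, each feature has leverage at most $\tau$ in $\mathcal W$ and each example has leverage at most $\tau$ in $\mathcal D$.

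**Theorem 3 (Transfer of Training Runs).** *Let $A,B$ be regular, with $V_A\succeq V_B$ at every example. Let $\sigma,\varepsilon\in(0,1]$, $Q=C\sigma^{-6}\log^7(2nd/(\sigma\varepsilon))$, and $0<\tau\le1/(2Q)$. The method can be run on $B(X)$, with the two products corrected by an adapter, so that its whole trajectory of weights is within total variation distance*

$$\varepsilon+\Pr(\text{the run on the jittered }A\text{-augmented data is not }\tau\text{-spread})$$

*of the trajectory on the jittered $A$-augmented data. The adapter never sees $X$, and its corrections use each entry of $B(X)$ with probability at most $2Q\tau$.*

*Proof.* Regard $X$ as one input with $nd$ features. The method takes adaptive linear measurements of the jittered input, so it is a reader, and its trajectory is a function of its answers and its coins.

Different batches occupy orthogonal sets of coordinates. Within a batch of size $n'$, all queries lie in $\mathbb R^{n'}\otimes\mathcal W+\mathcal D\otimes\mathbb R^{md}$. The projection on this space is at most $I\otimes\mathrm{Proj}_{\mathcal W}+\mathrm{Proj}_{\mathcal D}\otimes I$. In a $\tau$-spread run, each entry therefore has leverage at most $2\tau$. Apply Theorem 1 with every $\tau_j$ equal to $2\tau$. ∎

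With fresh augmentation at each step, spreadness is a separate condition on each step, and the number of steps enters $Q$ only through the logarithm. The conclusion covers every statistic of the trained network, including its clean test accuracy and the attributions measured in [1].

### 3.3 From Regression Coefficients to the First Layer

Let $d\to\infty$ with $K,m,r$ fixed and $\sigma=1/\log d$; constants in this subsection may also depend on $r$. Let $x\sim\mathcal N(\mu,\Sigma)$, with $K^{-1}I\preceq\Sigma\preceq KI$ and $|\mu_j|\le K$. Suppose the label depends on $x$ only through $t=U^Tx\in\mathbb R^r$, where $U^T\Sigma U=I$. The conditional law of $y$ given $t$ is arbitrary.

Let $A$ be regular with $N=EV_A(x)\succeq K^{-1}I$, and put

$$\Theta=(\Sigma+N)^{-1}\Sigma U .$$

The columns of $\Theta$ solve the $A$-augmented linear regressions of the coordinates of $t$ on $x$. Let $\Theta_j$ be the block of $\Theta$ for feature $j$. Let $L^*$ be the Bayes risk of predicting $y$ from $z=x+\mathcal N(0,N)$.

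**Theorem 4 (The Regression Solution as First Layer).** *Suppose $k\ge r$ and $k\max_j|\Theta_j|^2\log^{16}d\to0$. Then*

$$\inf_{f\text{ of width }k}L_A^\sigma(f)=L^*+o(1),$$

*and a network $f^*$ with first layer $\Theta^T$ has loss $L^*+o(1)$. For squared loss with labels and outputs in $[0,1]$, every sequence of networks $f$ of width $k$ with loss $L^*+o(1)$ satisfies $E(f-f^*)^2\to0$ on the augmented inputs.*

*Proof.* **Lower bound.** Apply Theorem 2(b), with $B$ the additive noise $\mathcal N(0,N)$. This gives a set $H$ with $|H|\le Ck\log^{16}d$. The variable $B^H(x)$ can be generated from $(z,x_H)$. So $L_A^\sigma(f)+o(1)$ is at least the Bayes risk given $(z,x_H)$.

Given $z$, the vector $x$ is Gaussian with covariance $\Lambda=(\Sigma^{-1}+N^{-1})^{-1}\succeq cI$, and $\Lambda U=N\Theta$. Thus $t$ has conditional covariance $U^T\Lambda U\succeq cI$. Conditioning also on $x_H$ reduces this covariance by

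$$(N\Theta)_H^T(\Lambda_{HH})^{-1}(N\Theta)_H,$$

whose norm is at most $C|H|\max_j|\Theta_j|^2=o(1)$. Hence $I(t;x_H\mid z)=o(1)$, uniformly over such $H$. By Pinsker's inequality, revealing $x_H$ lowers the Bayes risk by $o(1)$.

**Upper bound.** The law of $t$ given $z$ depends only on $\Theta^Tz$. So some predictor $h(\Theta^Tz)$ has risk $L^*+o(1)$. Let $f^*=h(\Theta^T\cdot)$.

We have $cI\preceq\Theta^T\Theta\preceq CI$. For each $y$, the function $a\mapsto E\,\mathrm{loss}(h(a+\sigma\Theta^Tg),y)$ therefore has third derivatives of size $O(\sigma^{-3})$. Given $x$, replace the variables $A(x)_j-x_j$ one at a time by Gaussians of the same covariance. By Taylor's theorem, the loss changes by at most

$$C\sigma^{-3}\sum_j|\Theta_j|^3E(1+|x_j|)^3\le C\sigma^{-3}\max_j|\Theta_j|=o(1).$$

The input of $h$ is now $\Theta^Tx$ plus Gaussian noise of covariance $\Theta^T(V_A(x)+\sigma^2I)\Theta$. By the Gaussian Poincaré inequality, the entries of this matrix have variance at most $C\sum_j|\Theta_j|^4=o(1)$. So the matrix differs from $\Theta^TN\Theta\succeq cI$ by $o(1)$ in probability. The corresponding $r$-dimensional Gaussians are close in total variation, which gives $L_A^\sigma(f^*)=L^*+o(1)$.

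**Uniqueness.** The network $(f+f^*)/2$ has width at most $2k$. Its squared loss is $L^*+o(1)-E(f-f^*)^2/4$, and the lower bound applies to it. ∎

**Remark 2 (The Two Closed Forms).** Take $m=1$, and let $V$ be the diagonal part of $\Sigma$.

- For mean ablation, the weights on the unrescaled input are $\Theta/p=((1-\lambda)\Sigma+\lambda V)^{-1}\Sigma U$. This is the population form of the Contribution Covariance solution in [1].
- For inverted dropout, $\Theta=\big(\Sigma+\frac{\lambda}{1-\lambda}(V+\mathrm{diag}(\mu_j^2))\big)^{-1}\Sigma U$. This is the Modified L2 solution.
- If $\max_j|\Theta_j|^2=O(1/d)$, the theorem covers every width $k=o(d/\log^{16}d)$.
- Different penalties do give different optimal losses. If $\mu=0$, $\Sigma=I$, $N=vI$, $U=d^{-1/2}\mathbf 1$ and $y=\mathrm{sign}(t)$, the optimal error rate tends to $\arctan(\sqrt v)/\pi$.

## 4 Examples on Block Data

### 4.1 Setup

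Let $m=1$ and $d=kL$. Divide the features into $k$ blocks of size $L$, and let unit $i$ of $W$ sum block $i$ with weights $L^{-1/2}$. Every leverage is $1/L$. Let $A$ be inverted dropout and let $B$ be Gaussian dropout at the same rate, so that the linear penalties agree at every input.

### 4.2 Examples

**Example 1 (The correction is needed beyond $\sqrt d$).** Take $\lambda\ne1/2$ and $x=(1,\dots,1)$. The coordinates of $W(A(x)-x)+\sigma g$ are independent and have bounded sixth moments. Their third moment is $\lambda(\lambda-p)/(p^2\sqrt L)$. Under $B$ the third moment is zero. The average of the cubes of the coordinates has standard deviation $O(k^{-1/2})$ in both cases. It separates the two laws with probability tending to one when $k/L=k^2/d\to\infty$.

**Example 2 (No correction suffices at width $d/\log d$).** Take $\lambda=1/2$, $\sigma\le1/3$ and $L=\lfloor(\log k)/4\rfloor$. The label $i$ is uniform on $\{1,\dots,k\}$. The input is $+1$ on block $i$ and $-1$ elsewhere.

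Under $A$, each wrong unit is nonpositive before jitter. With probability tending to one, all wrong units are therefore below $\sigma\sqrt{2\log k}<0.48\sqrt{\log k}$, while the right unit is $(1/2+o(1))\sqrt{\log k}$. Choosing the largest unit has error tending to zero.

Under $B$, the observation $z$ has the law of $x+g$, and the Bayes rule chooses the largest coordinate of $Wz$. The mean of the right coordinate exceeds that of the others by only $2\sqrt L\le\sqrt{\log k}$. The largest wrong coordinate exceeds its mean by $(\sqrt2+o(1))\sqrt{\log k}$. So every predictor, of any width, has error tending to one.

**Example 3 (Jitter is needed).** Use the data of Example 2 with $\sigma=0$. Take a single unit whose weights are nearly equal and linearly independent over $\mathbb Q$. Its leverages are $O(1/d)$, yet its value determines $A(x)\in\{0,\pm2\}^d$. A network of width one then has error tending to zero under $A$, and nothing matches this under $B$.

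### 4.3 Takeaways

Between widths $\sqrt d$ and $d/\mathrm{polylog}(d)$, two augmentations with the same linear penalty can give nearly singular first-layer distributions. Nevertheless, each can be simulated from the other augmentation.

At width about $4d/\log d$, one of them can allow almost perfect prediction while the other allows almost none. In particular, $Q$ in Theorem 1 must be at least of order $\log d$, even for constant jitter. This is also why features of large leverage must keep their original augmentation.

## 5 Conclusion

The penalty that an augmentation imposes on linear regression controls what can be done with the augmented data through a spread-out first layer of nearly linear width. This holds regardless of depth, activations and loss, and it extends to training runs. Differences between ablation schemes that the linear penalty misses require heavily weighted features, a first layer of nearly full rank, or precision finer than the jitter.

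Some questions remain. We have not optimized the powers of $\log d$ and $\sigma$, so the bounds are informative only in very high dimension. Theorem 3 is useful for runs that are spread, and we do not show that any particular optimizer produces them. A single large cutout rectangle is outside our model. Finally, we do not prove the monotonicity in $\lambda$ of the attribution-based penalties observed in [1].

## 6 Broader Impact

This work is mathematical and introduces no system for deployment. It may help practitioners judge when the choice between two augmentation schemes can matter.

## References

1. F. Liu, A. Najmi, M. Sundararajan. The penalty imposed by ablated data augmentation. arXiv:2006.04769, 2020.
2. N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
3. Z. Zhong, L. Zheng, G. Kang, S. Li, Y. Yang. Random erasing data augmentation. *AAAI*, 2020.
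4. X. Wang, H. Pham, Z. Dai, G. Neubig. SwitchOut: an efficient data augmentation algorithm for neural machine translation. *EMNLP*, 2018.
5. M. Le Morvan, N. Prost, J. Josse, E. Scornet, G. Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. arXiv:2002.00658.
6. C.-H. Lin, C. Kaushik, E. Dyer, V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021.
7. A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Random features models: a way to study the success of naive imputation. arXiv:2402.03839.
8. L. Morisset, A. Durmus, A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290.
9. J. Oh, C. Yun. Provable benefit of Cutout and CutMix for feature learning. arXiv:2410.23672.
10. C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.
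11. S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. *NeurIPS*, 2013.
12. C. Wei, S. Kakade, T. Ma. The implicit and explicit regularization effects of dropout. *ICML*, 2020.
13. S. Wang, C. Manning. Fast dropout training. *ICML*, 2013.
14. K. H. Huang, P. Orbanz, M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134.
15. Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
16. A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 2018.
17. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
18. L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
19. M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.
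20. M. Lou, G. Bresler, A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
21. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
22. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
23. J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
24. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
25. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

## A Estimating the Moments of One Augmentation from Another

Products of symmetric tensors are symmetrized tensor products. Thus $z^r=z^{\otimes r}$, the binomial theorem holds, and $|ab|\le|a||b|$. For $m=1$ everything is scalar.

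**Lemma 2.** *For one feature, there are polynomial maps $a_r$ with $a_0=1$, $a_1(z)=z$, and*

$$E\,a_r(B(t))=E\,A(t)^r\ \text{ for all }t,\qquad |a_r(z)|\le G_r(z):=\big(C_1\sqrt r\,(r+|z|)\big)^r\ \text{ for }r\ge1.$$

*Proof.* Write $B(t)=\alpha t+\gamma$. Define $q_0=1$ and

$$q_r(z)=\frac1{E\alpha^r}\Big(z^r-\sum_{n=1}^r\binom rnE[\alpha^{r-n}\gamma^n]\,q_{r-n}(z)\Big).$$

By the binomial theorem and induction, $Eq_r(B(t))=t^r$.

Since $E|\alpha|\ge1$, the sequence $E|\alpha|^r$ is nondecreasing in $r\ge0$. Regularity then gives $E\alpha^r\ge1/K$ and $|E[\alpha^{r-n}\gamma^n]|\le K(K\sqrt n)^nE\alpha^r$. Using $\binom rn n^{n/2}\le r^n$, we get

$$|q_r|\le K|z|^r+K\sum_{n=1}^r(Kr)^n|q_{r-n}|.$$

Induction gives $|q_r|\le(4K^2(r+|z|))^r$, because the two terms on the right are at most $1/4$ and $1/3$ of this bound.

Now write $A(t)=\alpha't+\gamma'$, and set $a_r=\sum_{n=0}^r\binom rnE[\alpha'^{\,r-n}\gamma'^{\,n}]\,q_{r-n}$. Each expectation here has norm at most $(K\sqrt r)^r$. The lemma follows for any $C_1\ge5K^3$. ∎

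Put $\hat e(z)=a_2(z)-z^2$. Then $E\hat e(B(t))=e(t)$ and $|\hat e(z)|\le C(1+|z|)^2$. We enlarge $C_1$ so that also

$$\big(|z|+\sqrt{r|\hat e(z)|}\big)^r\le G_r(z). \tag{5}$$

## B Proof of Lemma 1

Call $z$ *good* if $|z|\le C_2\sqrt\ell$, and put $\mathcal U=\{u:|u|\le C_2\sqrt{\ell T}\}$. The variables $A(t)$ and $z=B(t)$ are subgaussian, uniformly in $|t|\le1$. We can therefore choose $C_2$ so that

$$E\big[e^{|z|}\mathbf 1_{z\text{ bad}}\big]\le Ce^{-\ell},\qquad \Pr\big(A(t)+\sqrt Tg\notin\mathcal U\big)\le Ce^{-\ell},\qquad \Pr\big(\sqrt Tg\notin\mathcal U\big)\le e^{-2\ell}. \tag{6}$$

The constant $C_3$ in $P$ is chosen large after $C_1$ and $C_2$. Put $\rho=P/T$ and $\theta=\kappa/T$, so that $\rho+\theta\le2P/T\le1$.

**Hermite series.** Let $\mathrm{He}_r(v)=E(v+ig)^{\otimes r}$ be the Hermite tensors. They satisfy $|\mathrm{He}_r(v)|\le(|v|+C\sqrt r)^r$, and $E\langle a,\mathrm{He}_r(g)\rangle^2=r!\,|a|^2$ for symmetric $a$. For a sequence $\mathbf c=(c_r)$ of symmetric tensors with $c_0=1$, define a signed density of total mass one by

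$$\Pi(\mathbf c)(u)=\varphi_{TI}(u)\sum_{r=0}^{\ell}\frac{\langle c_r,\mathrm{He}_r(u/\sqrt T)\rangle}{r!\,T^{r/2}}.$$

The $r$th summand has $L^2(\varphi_{TI})$ norm $|c_r|/\sqrt{r!\,T^r}$. After multiplication by $\varphi_{TI}$, its Fourier transform at $v$ is $e^{-T|v|^2/2}\langle c_r,(iv)^r\rangle/r!$.

For a symmetric matrix $s$, put

$$M_r(z,s)=\sum_{n\le r/2}\binom r{2n}(2n-1)!!\,s^nz^{r-2n},\qquad\text{so that}\quad |M_r(z,s)|\le\big(|z|+\sqrt{r|s|}\big)^r.$$

Consider the following three choices of coefficients, with $z$ good in the first two.

| Coefficients $c_r$ | Law |
|---|---|
| $z^r$ | $\mathcal N(z,TI)$ |
| $M_r(z,\hat e(z)/\rho)$ | $\mathcal N(z,TI+\hat e(z)/\rho)$ |
| $EA(t)^r$ | the law of $A(t)+\sqrt Tg$ |

We have $r!\ge(r/e)^r$, $|EA(t)^r|\le(2K\sqrt r)^r$, and $|\hat e(z)/\rho|\le C\ell T/P$ for good $z$. So in each case $|c_r|/\sqrt{r!\,T^r}\le e^{-r}$ for $r>\ell$. The untruncated series thus converges in $L^1$, and its Fourier transform identifies it as the density of the stated law. Hence $\Pi(\mathbf c)$ is within $e^{-\ell}$ of that density in $L^1$.

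**The remainder.** Define $c_r(z)$ by

$$a_r(z)=(1-\rho-\theta)\,z^r+\rho\,M_r\big(z,\hat e(z)/\rho\big)+\theta\,c_r(z). \tag{7}$$

By the definition of $\hat e$, we have $c_r(z)=z^r$ for $r\le2$. For $r\ge3$, Lemma 2 and (5) give $\theta|c_r-z^r|\le3\rho^{1-r/2}G_r$. Therefore

$$\frac{|c_r|}{T^{r/2}}\le\frac{4P^{1-r/2}}{\kappa}\,G_r .$$

Put $\eta=(\kappa^2P)^{-1/6}=C_3^{-1/6}/\ell$. Then $P^{-1/2}/\kappa=\eta^3$ and $T^{-1/2}\le P^{-1/2}\le\eta$. So for all $r\ge1$,

$$\max\{|c_r(z)|,|a_r(z)|\}\le4\,\eta^rT^{r/2}G_r(z). \tag{8}$$

By (8), both $\Pi(\mathbf c(z))/\varphi_{TI}$ and $\Pi(\mathbf a(z))/\varphi_{TI}$ have $L^2(\varphi_{TI})$ norm at most

$$1+4\sum_{r=1}^\ell\Big(\sqrt e\,C_1C_3^{-1/6}\,(1+|z|/\ell)\Big)^r.$$

For large $C_3$, this is at most $5e^{|z|}$ for every $z$, and at most $2$ for good $z$.

Now let $z$ be good, $u\in\mathcal U$, and $r\le\ell$. Both $G_r(z)/r!$ and $|\mathrm{He}_r(u/\sqrt T)|$ are at most $(C\sqrt\ell)^r$. By (8),

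$$\left|\frac{\Pi(\mathbf c(z))(u)}{\varphi_{TI}(u)}-1\right|\le4\sum_{r=1}^\ell(C\eta\ell)^r\le1.$$

So $\Pi(\mathbf c(z))$ is nonnegative on $\mathcal U$. By Cauchy–Schwarz and (6), its negative part has mass at most $2e^{-\ell}$. Let $R_z$ be its normalized positive part. Then $R_z$ is within $4e^{-\ell}$ of $\Pi(\mathbf c(z))$ in $L^1$, and $R_z\le2\varphi_{TI}$ on $\mathcal U$.

**The map.** Choose one of three cases independently of $z$, and return

$$(\zeta,s)=\begin{cases}(z,\,0)&\text{with probability }1-\rho-\theta,\\ (z,\,\hat e(z)/\rho)&\text{with probability }\rho,\\ (\zeta\sim R_z,\,-TI)&\text{with probability }\theta.\end{cases}$$

If $z$ is bad, return $(z,0)$ in all three cases. Then $\|s\|\le T$, and (i) holds.

**Proof of (ii).** Given a good $z$, the law of $u$ is

$$(1-\rho-\theta)\,\mathcal N(z,TI)+\rho\,\mathcal N\big(z,TI+\hat e(z)/\rho\big)+\theta R_z.$$

By (7), this is within $Ce^{-\ell}$ of $\Pi(\mathbf a(z))$ in $L^1$. Given a bad $z$, the distance is at most $1+5e^{|z|}$. Averaging and using (6), the law of $u$ is within $Ce^{-\ell}$ of

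$$E\,\Pi(\mathbf a(z))=\Pi\big((EA(t)^r)_r\big),$$

where the equality is Lemma 2. The right side is within $e^{-\ell}$ of the law of $A(t)+\sqrt Tg$.

**Proof of (iii).** Fix $u\in\mathcal U$. Let $r_0,r_1,r_2$ be the densities at $u$ of the three mixture components, divided by $\varphi_{TI}(u)$.

For good $z$, the Gaussian density formula gives $|\log r_0|+|\log r_1|\le C(\ell/\sqrt T+\ell^2/P)$. Thus $r_0$ and $r_1$ are $1+O(\kappa)$, and $0\le r_2\le2$. For every $z$ we have $r_0\le e^{|z||u|/T}\le e^{|z|}$. Since $\theta\le\kappa$ and $e^{-\ell}\le\kappa$, it follows from (6) that the density of $u$ divided by $\varphi_{TI}(u)$ is $1+O(\kappa)$. This is at least $1/2$ when $\kappa\le c$.

Bayes' rule now gives

$$E[s\mid u]=\frac{E\big[\mathbf 1_{z\text{ good}}\,(\hat e(z)\,r_1-\kappa r_2I)\big]}{1+O(\kappa)}=e(t)+O(\kappa),$$

$$E\big[\|s\|^2\mid u\big]\le C\Big(\frac{E|\hat e(z)|^2}{\rho}+\theta T^2\Big)\le C\Big(\frac1P+\kappa\Big)T\le C\kappa T.\qquad ∎$$

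## C Matrix Inequalities

**Matrix Freedman inequality** [23]. Let $X_1,X_2,\dots$ be a martingale difference sequence of symmetric $k\times k$ matrices. Suppose that almost surely $\|X_n\|\le R$ and $\|\sum_nE[X_n^2\mid\text{past}]\|\le v$. Then the probability that some partial sum has an eigenvalue below $-a$ is at most

$$k\exp\Big(-\frac{a^2}{2v+2Ra/3}\Big).$$

**Functions of a Gaussian vector.** Let $x=\Phi(g)$ with $\Phi$ a $K$-Lipschitz map, and let $F$ be a polynomial with values in the symmetric $k\times k$ matrices. Then

$$E\|F(x)-EF(x)\|\le\frac\pi2K\sqrt{2\log(2k)}\;E\Big\|\sum_a(\partial_aF(x))^2\Big\|^{1/2}. \tag{9}$$

Indeed, the Maurey–Pisier inequality [25] bounds the left side by $\frac\pi2E\|\sum_a(\Phi'(g)g')_a\,\partial_aF(x)\|$, where $g'$ is an independent copy of $g$. Given $g$, the vector $\Phi'(g)g'$ is centered Gaussian with covariance at most $K^2I$. By Jensen's inequality we may replace it by $K$ times a standard Gaussian vector. Inequality (9) then follows from the bound $E\|\sum_ag_aF_a\|\le(2\log(2k)\,\|\sum_aF_a^2\|)^{1/2}$ for fixed symmetric matrices $F_a$ [24, Theorem 4.1.1].
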